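# Revisiting the Window in $k$-step Policy Gradients: Removing All Myopic Local Optima with the Shortest Possible Rollouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-step policy gradient of DeWeese and Qu holds a sampled deterministic policy for a window of $k$ steps. In normalized value, its critical points are within $8\gamma^k$ of the best policy in a restricted class. This work determines how much is gained when the trajectory decides where each window ends. The answer depends on the overlap $\omega=\sum_s\min_\pi d_\pi(s)$ of the occupancy measures in the class. We give a resampling rule that knows nothing about the dynamics, makes every critical point exactly optimal, and has mean window length arbitrarily close to $1/\omega$. No rule has a better guarantee. With mean window length $\ell\ge2$, the best worst-case error is of order $\min\{1,H(1/\ell-\omega)_+\}$, where $2H$ bounds the span of the value functions. The rate $\gamma^k$ is the case in which $\omega$ and $H$ are both as bad as possible. Our rule carries counters between windows, and we prove a matching lower bound on its memory.

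## 1 Introduction

On a restricted policy class, such as one given by state aggregation or decentralized control, policy gradient methods can stop at poor local minima [3]. DeWeese and Qu [1] address this by optimizing a distribution over deterministic policies and following each sample for $k$ steps. They prove that every critical point has normalized error at most $8\gamma^k$. They also describe a tradeoff: a longer window lowers the error, but each coordinate of the gradient then needs a longer rollout.

Their bound is informative only once $\gamma^k<1/4$, when a window covers most of the effective horizon $1/(1-\gamma)$. It never reaches zero. A fixed clock is only one way to decide when to resample, so we ask for the best tradeoff over all resampling rules.

### 1.1 Contribution

**Exact Optimality with Short Windows:** We introduce the *token rule*. For every MDP and every restricted class, it makes the objective linear, so all critical points are optimal (Theorem 6.1). Its mean window length approaches $1/\omega$, which never exceeds the effective horizon and can be a constant. The gradient is proportional to the expected cost of one window, so no critic is needed (Theorem 5.2).

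**The Optimal Tradeoff:** For shorter windows we prove matching upper and lower bounds (Theorems 6.2 and 6.3). The lower bound covers rules that know the MDP, see the state and remember earlier windows. When the policies in the class disagree at every state, $1/\omega$ is the exact threshold on every individual instance (Theorem 6.4).

**The Price of Unknown Dynamics:** With known dynamics, no memory is needed. With unknown dynamics and $n$ policies, there is a family of MDPs on which exact optimality at window length $\ell$ takes $\Theta(n|\mathcal S|/\ell)$ bits, up to an additive $\log_2|\mathcal S|$ (Theorem 6.5). The token rule attains this.

## 2 Preliminaries

### 2.1 Markov Decision Process

An MDP has finite state and action sets $\mathcal S,\mathcal A$, transitions $P$, initial distribution $\mu$, discount $\gamma\in(0,1)$ and costs $|g|\le1$. The restricted class $\Pi$ is any set of $n\ge2$ deterministic policies. For $\pi\in\Pi$, write $P_\pi$ for its transition matrix, $g_\pi$ for its cost vector and $J^\pi$ for its discounted value function. Its occupancy measure and normalized value are
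$$d_\pi=(1-\gamma)\mu(I-\gamma P_\pi)^{-1},\qquad f(\pi)=(1-\gamma)J^\pi(\mu)=\langle d_\pi,g_\pi\rangle .$$
As in [1], one optimizes a *correlated policy* $p\in\Delta(\Pi)$ and outputs a sample from it. The error is
$$\operatorname{err}(p)=\sum_\pi p_\pi f(\pi)-\min_\pi f(\pi)\in[0,2].$$

The *overlap* of the class is
$$\omega=\sum_s\min_{\pi\in\Pi}d_\pi(s)\in[1-\gamma,1].$$
Equivalently, $1/\omega=\min_{\nu\in\Delta(\mathcal S)}\max_\pi\|\nu/d_\pi\|_\infty$ is the distribution mismatch coefficient for the best reference distribution.

Let $J^{p,1}$ be the value function when a policy is drawn from $p$ at every step. A *span bound* is a number $H\ge1$ with $|J^{p,1}(s)-J^{p,1}(s')|\le2H$ for all $p,s,s'$. The choice $H=1/(1-\gamma)$ is always valid.

### 2.2 Resampling Rules

We realize discounting by restarts. After each step, with probability $1-\gamma$, the episode ends and the next state is drawn from $\mu$. Under $\pi$, the state then has transition matrix $\bar P_\pi=\gamma P_\pi+(1-\gamma)\mathbf 1\mu$ and unique stationary distribution $d_\pi$.

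Time is divided into *windows* of at least one step. Each window opens with an independent draw $\pi\sim p$, which is followed until the window closes.

**Definition 2.1 (Resampling rule).** A rule is a randomized automaton with finite memory. After each step it sees the current policy, the old and new states, and whether a restart occurred. It updates its memory and decides whether to close the window. It is *state-blind* if it ignores the states.

The resulting process is a finite Markov chain, so expected long-run frequencies per step exist. We use three of them:

- $x_\pi(s)$ is the frequency of steps taken from $s$ under $\pi$, and $w_\pi=\sum_sx_\pi(s)$.
- $r(s)$ is the frequency of windows opening at $s$, and $\rho=\sum_sr(s)$. Windows of $\pi$ open at $s$ with frequency $p_\pi r(s)$.
- $y_\pi(s)$ is the frequency of windows of $\pi$ that close on arrival at $s$.

The objective is the average cost $F(p)=\sum_\pi\langle x_\pi,g_\pi\rangle$. A *critical point* is a local minimum of $F$ on $\Delta(\Pi)$, or a point where $\langle\nabla F(p),p'-p\rangle\ge0$ for all $p'\in\Delta(\Pi)$.

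A rule has *window length at most $\ell$* if, for every $p$ of full support, the windows of each policy have mean length at most $\ell$. That is,
$$w_\pi\le\ell\,p_\pi\rho\qquad\text{for all }\pi. \tag{1}$$
We require this of each policy because the gradient needs a rollout of each. Summing (1) gives $\rho\ge1/\ell$.

The method of [1] closes a window after $k$ steps or at a restart. Its objective is the normalized $k$-step value $(1-\gamma)J^{p,k}(\mu)$, and its window length is $\ell_k=(1-\gamma^k)/(1-\gamma)$. In this notation, Theorem 6.1 of [1] says that $\operatorname{err}\le8\gamma^k$ at critical points.

## 3 Related Works

**Policy Gradient Landscapes:** Global guarantees for ordinary policy gradients assume an unrestricted class or a closure property, together with sufficient exploration [2, 3]. The closest work is [1], which allows any class and whose framework we adopt.

**Lookahead and Correlated Exploration:** Multi-step greedy updates [4] and tree search [5] also counter myopia, by optimizing over actions inside the lookahead. Redrawing exploration parameters on a fixed clock is used in robotics [6].

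**Regenerative Methods:** Changing policy only on returns to one fixed state is classical. It produces a weighted average of the policies' values [7, 8]. Such returns also underlie critic-free gradient estimates [9] and experimental designs for comparing Markov chains [10]. A window anchored at $s$ has mean length $1/d_\pi(s)$, so the best anchor gives $1/\max_s\min_\pi d_\pi(s)$. We replace this maximum by a sum, which can gain a factor of $|\mathcal S|$.

**Stopping Rules and Queueing Networks:** The flow identity (2) below is standard [11, 12]. The rule of Section 5.1, which needs the dynamics, is a form of simulated tempering [13]. Our analysis of the token rule uses Kac's formula [14], the product form of closed queueing networks [15], and the balanced job bound [16]. To our knowledge, the token rule and the lower bounds over all rules are new.

## 4 Switching Bias of Fixed Windows

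### 4.1 Running Example

Fix $\omega\in[1-\gamma,1]$, $H\in[1,1/(1-\gamma)]$ and $\Delta\in(0,2)$. Define $\alpha,\beta\in[0,1]$ by
$$\gamma\alpha=\omega-(1-\gamma),\qquad \gamma\beta=1-1/H.$$
There are six states $(v,z)$. The register $v\in\{0,1,\bot\}$ holds the last action or is blank, and $z\in\{0,1\}$ records damage. Episodes start at $(\bot,0)$.

A step with action $i\in\{0,1\}$ is *faulty* if $z=1$ or $v=1-i$. A faulty step costs $1$. Any other step costs $-1+\Delta$ if $i=0$, and $-1$ if $i=1$.

The next register is $\bot$ with probability $\alpha$, and is $i$ otherwise. Independently, the next $z$ is $1$ with probability $\beta$ after a faulty step, and is $0$ in all other cases.

All states are aggregated, so $\Pi=\{\pi_0,\pi_1\}$ consists of the two constant policies. Neither makes a faulty step when run alone. Hence $\pi_1$ is optimal and $\pi_0$ has error $\Delta$. Their occupancy measures share only the state $(\bot,0)$, to which both give mass $\omega$. So the overlap is $\omega$. Lemma A.2 shows that $H$ is a span bound.

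### 4.2 Origin of the Bias

A step taken under $\pi$ either continues a window or opens one. Therefore
$$x_\pi=x_\pi\bar P_\pi-y_\pi+p_\pi r. \tag{2}$$
Since $g_\pi-f(\pi)\mathbf 1=J^\pi-\bar P_\pi J^\pi$, it follows that
$$F(p)=\sum_\pi w_\pi f(\pi)+\sum_\pi\langle p_\pi r-y_\pi,\,J^\pi\rangle .$$
The first term averages the true values. The second is a bias, which appears when a policy takes over at one distribution of states and hands over at another.

A long fixed window makes this bias small by making handovers rare. The bias vanishes, however frequent the handovers are, if each policy closes as many windows at each state as it opens there.

## 5 Cancelling the Bias with Tokens

### 5.1 Known Dynamics

Let $e_\pi(s)=d_\pi(s)-(1-\gamma)\mu(s)$. This is the frequency with which $\pi$, run alone, arrives at $s$ without a restart.

The *oracle rule* closes the window at every restart. On any other arrival at $s$, it closes the window with probability $\min_{\pi'}e_{\pi'}(s)/e_\pi(s)$, where $0/0=0$. Its objective is linear and its window length is exactly $1/\omega$ (Lemma A.3). It is only a benchmark, since it requires every occupancy measure.

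### 5.2 The Token Rule

**Definition 5.1 (Token rule).** Fix an integer $b\ge1$ and a set $U\subseteq\mathcal S$, by default all of $\mathcal S$. Each state in $U$ has $b$ tokens, initially divided among the policies in any way. A window of $\pi$ closes in two cases:

1. A restart occurs. No token moves.
2. Without a restart, the process arrives at a state $s$ for which $\pi$ holds a token. One such token passes to the next policy drawn from $p$, which may be $\pi$ again.

Tokens are kept from one episode to the next.

The rule uses no information about $P$, $\mu$ or $g$. The tokens of a state collect at the policies that seldom visit it. This stops the other policies from handing over there too often.

### 5.3 The Token Policy Gradient

Let $U_0=\{s\in U:\min_\pi e_\pi(s)>0\}$. For $s\in U_0$, let $h_j(s)$ be the sum of all monomials of degree $j$ in the $n$ numbers $1/e_\pi(s)$. Put
$$\lambda=1-\gamma+\sum_{s\in U_0}\frac{h_{b-1}(s)}{h_b(s)} .$$

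**Theorem 5.2 (Token Policy Gradient Theorem).** Let $p$ have full support. Draw the state and the token allocation from their long-run distribution at window openings. Run one window of any $\pi\in\Pi$, and let $\tau$ be its length. Then
$$\mathbb E[\tau]=\frac1\lambda,\qquad f(\pi)=\lambda\,\mathbb E\Big[\sum_{t<\tau}g(s_t,\pi(s_t))\Big].$$

The next theorem shows that $f$ is the gradient of $F$. So one window gives an unbiased estimate of a gradient coordinate, up to a factor $\lambda$ that depends on neither $\pi$ nor $p$. The $k$-step gradient, in contrast, needs a value function at the end of each rollout.

## 6 Theoretical Guarantees

### 6.1 Optimal Critical Points

**Theorem 6.1.** For every MDP and every class $\Pi$, the token rule has objective
$$F(p)=\sum_\pi p_\pi f(\pi).$$
In particular, every critical point has error zero. The window length is $1/\lambda$, and
$$\lambda\ge1-\gamma+\frac b{b+n-1}\sum_{s\in U}\min_\pi e_\pi(s). \tag{3}$$
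For $U=\mathcal S$, the window length is therefore at most $\big(1+\frac{n-1}b\big)\big/\omega$.

With exact gradients, mirror descent with mirror map $\Phi$ and any step size $\eta>0$ then satisfies $\operatorname{err}(p_T)\le D_\Phi(p^*,p_0)/(\eta T)$, where $p^*$ is an optimal vertex. This is the $O(1/T)$ rate of [1] without the additive term $8\gamma^k$.

### 6.2 The Optimal Tradeoff

For a window length $\ell$, define
$$X=H\Big(\frac1\ell-\omega\Big)_+ .$$

**Theorem 6.2.** For every instance with overlap $\omega$ and span bound $H$, and every $\ell>1$, there is a rule with window length at most $\ell$ whose critical points all satisfy
$$\operatorname{err}(p)\le2X\Big(1+\frac1H\Big)\frac\ell{\ell-1}.$$
The same bound, with $\lambda$ in place of $\omega$, is attained by mixing the token rule with one-step resampling.

**Theorem 6.3.** Consider the running example with any $0<\Delta<2X/(1+X)$. Under every rule with window length at most $\ell$, the policy $\pi_0$ is a strict local minimum of $F$, with error $\Delta$. For state-blind rules, the same holds with $X$ replaced by
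$$X'=H\,\frac{1-\omega}\gamma\Big(\frac1\ell-(1-\gamma)\Big)_+ .$$

For $\ell\ge2$, the best worst-case error thus lies between $\min\{1,X\}$ and $8\min\{1,X\}$. It equals $(2+o(1))X$ when $X\to0$ and $H,\ell\to\infty$. Resampling is free up to frequency $\omega$, and each unit of frequency beyond that costs about $2H$.

To compare with [1], take $\omega=1-\gamma$, $H=1/(1-\gamma)$ and $\ell=\ell_k$. Then $2X/(1+X)=2\gamma^k$. Over all instances, no rule of the same window length improves on $8\gamma^k$ by more than a factor of four. On instances with larger overlap, the error can be zero at a window length independent of $\gamma$.

### 6.3 Optimality on Every Instance

Call a rule *exact* for given dynamics and class if, for every cost function, all critical points have error zero. Call $\Pi$ *separated* if distinct policies choose different actions at every state. Classes of constant policies are separated.

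**Theorem 6.4.** Let $\Pi$ be separated, with arbitrary dynamics. If an exact rule has window length at most $\ell<\infty$, then $y_\pi=p_\pi r$ for every $\pi$ and every $p$ of full support, and $\ell\ge1/\omega$.

For these classes, balancing openings against closings is the only way to be exact. The mismatch coefficient, which is absent from the bounds of [1], is precisely the shortest exact window length. Some hypothesis on $\Pi$ is needed, since one-step windows are exact for the unrestricted class when $\mu$ has full support [2].

### 6.4 Memory

Let $\mathcal D$ be the following family. There are $n$ actions, with $n$ even, and $\Pi$ consists of the constant policies. The distribution $\mu$ is uniform. Action $a$ draws the next state from a distribution $q_a$ with $q_a(s)\ge1/(3|\mathcal S|)$ for all $s$. Every member has $\omega\ge1/3$.

**Theorem 6.5.** Suppose $12\le\ell\le\min\{|\mathcal S|/160,\ 1/(20(1-\gamma))\}$. Let $m$ be the fewest bits of memory of a single rule that is exact, with window length at most $\ell$, on all of $\mathcal D$. For an absolute constant $c>0$,
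$$c\,\frac{n|\mathcal S|}\ell-\log_2|\mathcal S|\ \le\ m\ \le\ 2n\Big\lceil\frac{12|\mathcal S|}\ell\Big\rceil .$$
The upper bound is attained by the token rule.

## 7 The Running Example in Numbers

Take $\gamma=0.99$, $H=100$, $\omega=1/2$ and $\Delta=1/2$. The $k$-step rule is state-blind and has $X'=\gamma^{k-1}/(2(1-\gamma^k))$, which exceeds $1/3$ for $k\le91$. By Theorem 6.3, the worse policy is a strict local minimum for every $k\le91$.

With one token per state, $U_0=\{(\bot,0)\}$ and $\lambda=0.01+0.49/2=0.255$. The landscape is linear, and windows last fewer than four steps on average. With more tokens the mean tends to two, and no exact rule goes below two.

## 8 Proof Sketch

**Part 1)** A policy holds between $0$ and $b$ tokens of each state, so its openings and closings there balance in the long run. Equation (2) then makes $F$ linear. To find the window length, we exhibit one distribution on token allocations that is preserved by the windows of every policy. It is a product over states, and Kac's formula gives $\lambda$.

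**Part 2)** In the running example, the register is blank a fraction $\omega$ of the time. A rule that resamples more often must do so where a change of policy causes a fault. Near $\pi_0$, these faults cost more than the windows of $\pi_1$ save. For Theorem 6.4, a dimension count shows that exactness confines $x(p)$ to the affine hull of the occupancy measures.

**Part 3)** On $\mathcal D$, an exact rule must close windows at states that are independent of the action being played. The states seen within a short window lean toward those that the action favors. Only memory of earlier windows can cancel this lean, and an information inequality bounds how much is needed.

## 9 Future Works / Discussion

Our results concern the landscape and the long-run mean length of a rollout. They do not claim a smaller total sample complexity, and we have not bounded the time the tokens need to reach equilibrium. When $\omega=1-\gamma$, as in the two-state example of [1], the token rule eventually holds each policy for a whole episode.

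The token rule sees the state during training, as does the critic in [1], although the policy it outputs lies in $\Pi$. The state-blind part of Theorem 6.3 shows that this access cannot be dropped in general.

Two questions remain open. One is the optimal tradeoff under a hard cap on window length. The other is whether less memory suffices when $\Pi$ is much larger than the action set.

## A Proofs

Give each time a *label*, which is $*$ at the first step of an episode and is the current state otherwise. Under $\pi$, the labels form a Markov chain $K_\pi$ on $\mathcal S\cup\{*\}$, with
$$K_\pi(u,*)=1-\gamma,\qquad K_\pi(s,s')=\gamma P_\pi(s,s'),\qquad K_\pi(*,s')=\gamma(\mu P_\pi)(s').$$
This chain has one closed class, which contains $*$. Its stationary distribution is $e_\pi$, extended by $e_\pi(*)=1-\gamma$.

### A.1 Token Policy Gradient Theorem

**Proof of Theorem 5.2.** Observe the process between windows, just before each draw. Its state is a pair $(u,B)$, where $u$ is the label and $B(\pi,s)$ counts the tokens of $s$ held by $\pi$. If $u=*$, every token is held, and we call $B$ *full*. If $u=s$, one token of $s$ is waiting for the next policy. These pairs form a finite Markov chain.

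*Step 1: Reduction to $U=U_0$.* Fix $\pi$ and let $N=\{s\in U:e_\pi(s)=0\}$. Count the tokens of states in $N$ that $\pi$ holds between windows.

A window of $\pi$ whose opening label is outside $N$ starts in the closed class of $K_\pi$. It never reaches $N$, so it leaves the count unchanged. A window of $\pi$ whose opening label is in $N$ receives one such token and gives up at most one. With probability at least $1-\gamma$ it gives up none.

The count is thus nondecreasing and bounded. Almost surely, only finitely many windows of $\pi$ open with a label in $N$. Since $p_\pi>0$, only finitely many windows of any policy do so.

Hence, within any closed class of the chain, the tokens of $U\setminus U_0$ never close a window. The remaining tokens evolve as under the rule with $U=U_0$, which we assume from now on.

*Step 2: The stationary distribution is unique.* From any pair, a restart leads to a pair $(*,B)$. From there, any one token of $s$ can be moved from its holder $\pi$ to any $\pi'$ with positive probability, as follows. Draw $\pi$ and follow a restart-free path to $s$, which exists because $e_\pi(s)>0$. Draw $\pi$ again whenever a window closes on the way. Draw $\pi'$ at $s$, and then restart. So all pairs $(*,B)$ communicate, and there is one closed class.

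*Step 3: A distribution preserved by every policy.* Define
$$W(B)=\prod_{\pi}\prod_{s\in U}e_\pi(s)^{-B(\pi,s)},\qquad \nu(*,B)=\frac{(1-\gamma)W(B)}Z,\qquad\nu(s,B)=\frac{W(B)}Z,$$
where $Z$ is the normalizing constant. The sum of $W$ over full allocations is $G=\prod_sh_b(s)$. Its sum over allocations missing one token of $s$ is $G\,h_{b-1}(s)/h_b(s)$. Therefore $Z=\lambda G$.

Fix $\pi$. Given $(u,B)$, let $C$ be the full allocation obtained by giving the waiting token, if there is one, to $\pi$. The map $(u,B)\mapsto(u,C)$ is a bijection onto the pairs with $C$ full and
$$u\in A(C):=\{*\}\cup\{s:C(\pi,s)\ge1\}.$$
In these coordinates,
$$\nu(u,C)=W(C)\,e_\pi(u)/Z .$$
A window of $\pi$ leaves $C$ fixed and runs $K_\pi$ from $u$ until its first return to $A(C)$. By Lemma A.1, this preserves the restriction of $e_\pi$ to $A(C)$, so it preserves $\nu$. This is true for every $\pi$. Hence $\nu$ is the stationary distribution for every $p$ of full support.

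*Step 4: Sums over a window.* For any function $\phi$ of the label, Lemma A.1 gives
$$\mathbb E\Big[\sum_{t<\tau}\phi(u_t)\Big]=\sum_{C\text{ full}}\frac{W(C)}Z\sum_ue_\pi(u)\phi(u)=\frac1\lambda\sum_ue_\pi(u)\phi(u).$$
Taking $\phi=1$ gives the mean length. For the cost, take $\phi(s)=g_\pi(s)$ and $\phi(*)=\langle\mu,g_\pi\rangle$. The label $*$ can occur only at the first step of a window, so the left side is the expected cost of the window. The right side is $f(\pi)/\lambda$. ∎

### A.2 Main Results

#### A.2.1 Part 1) Upper Bounds

**Proof of Theorem 6.1.** Fix any $p$, $\pi$ and $s$. Up to any time, the numbers of tokens of $s$ that $\pi$ has received and given up differ by at most $b$. These openings and closings therefore cancel in (2).

At restarts, windows of $\pi$ close with frequency vector $(1-\gamma)w_\pi\mu$ and open with frequency vector $(1-\gamma)p_\pi\mu$. Also $x_\pi\bar P_\pi=\gamma x_\pi P_\pi+(1-\gamma)w_\pi\mu$. So (2) becomes
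$$x_\pi=\gamma x_\pi P_\pi+(1-\gamma)p_\pi\mu .$$
Its unique solution is $x_\pi=p_\pi d_\pi$, which gives the formula for $F$. A critical point of a linear function on the simplex is a minimizer.

The window length is $1/\lambda$ by Theorem 5.2. To prove (3), fix $s\in U_0$ and put $z_\pi=1/e_\pi(s)$. In multi-index notation,
$$b\,h_b=\sum_{|C|=b}\sum_\pi C_\pi z^C=\sum_{|B|=b-1}z^B\sum_\pi(B_\pi+1)z_\pi\le(b+n-1)\big(\max_\pi z_\pi\big)h_{b-1}.$$
This gives (3). The last claim follows from $\omega=1-\gamma+\sum_s\min_\pi e_\pi(s)$. ∎

For the mirror descent statement, the three-point inequality gives $\eta\langle f,p_{t+1}-p\rangle\le D_\Phi(p,p_t)-D_\Phi(p,p_{t+1})$ for all $p$. Taking $p=p_t$ shows that the error is nonincreasing. Taking $p=p^*$ and summing over $t$ gives the bound.

**Proof of Theorem 6.2.** As a base rule, use the oracle rule or the token rule. Its window frequency $\lambda_0$ is $\omega$ or $\lambda$, respectively. If $\lambda_0\ge1/\ell$, we are done. Otherwise set
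$$\theta=\frac{1/\ell-\lambda_0}{1-\lambda_0}\in(0,1).$$
At the start of each episode, toss an independent coin. With probability $\theta$, resample at every step of that episode and leave the tokens alone. Otherwise use the base rule.

Episode lengths do not depend on the coins, so all frequencies are the corresponding mixtures. In particular $w_\pi=p_\pi$ and $\rho=(1-\theta)\lambda_0+\theta=1/\ell$, so the window length is $\ell$. The objective is
$$F(p)=(1-\theta)\langle f,p\rangle+\theta F_1(p),\qquad F_1(p)=(1-\gamma)J^{p,1}(\mu).$$

Let $d_p$ be the occupancy measure under one-step resampling. The usual policy gradient formula is $\partial F_1/\partial p_\pi=\langle d_p,\,g_\pi+\gamma P_\pi J^{p,1}\rangle$. Any two of these coordinates differ by at most $2+2H$. At a critical point, the derivative toward an optimal vertex is nonnegative, so
$$(1-\theta)\operatorname{err}(p)\le\theta(2+2H).$$
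Substituting $\theta/(1-\theta)=(1/\ell-\lambda_0)\,\ell/(\ell-1)$ finishes the proof. ∎

#### A.2.2 Part 2) Lower Bounds on the Window

**Proof of Theorem 6.3.** Let $p$ put mass $\epsilon\in(0,1)$ on $\pi_1$. Let $\varphi$ be the frequency of faulty steps and let $w=w_{\pi_1}$. By (1), $w\le\epsilon\rho\ell$ and $\rho\ell\ge1$.

Under any rule, the register is blank with frequency $1-\gamma+\gamma\alpha=\omega$. So windows open with a non-blank register with frequency at least
$$\rho-\omega\ge\rho(1-\ell\omega)=\rho\ell X/H. \tag{4}$$
The register equals $1$ with frequency at most $w$. The frequency of $z=1$ is $\gamma\beta\varphi\le\varphi$. Hence windows open at $(0,0)$ with frequency at least $\rho\ell X/H-w-\varphi$.

Each such window draws $\pi_1$ with probability $\epsilon$, and its first step is then faulty with $z=0$. Every step with $z=1$ is also faulty. Thus
$$\varphi\ge\gamma\beta\varphi+\epsilon\big(\rho\ell X/H-\epsilon\rho\ell-\varphi\big).$$
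Since $1-\gamma\beta=1/H$, this rearranges to
$$\varphi\ge\epsilon\rho\ell\,\frac{X-\epsilon H}{1+\epsilon H}.$$

Compare each step with the cost $f(\pi_0)=-1+\Delta$. A faulty step costs $2-\Delta$ more. A step of $\pi_1$ that is not faulty costs $\Delta$ less. Therefore
$$F(p)-f(\pi_0)\ge(2-\Delta)\varphi-\Delta w\ge\epsilon\rho\ell\Big[(2-\Delta)\frac{X-\epsilon H}{1+\epsilon H}-\Delta\Big].$$
The hypothesis on $\Delta$ says that $(2-\Delta)X>\Delta$, so the right side is positive for all small $\epsilon>0$. At $\epsilon=0$, every rule has $F=f(\pi_0)$. So $\pi_0$ is a strict local minimum.

Now let the rule be state-blind. Windows open without a restart with frequency at least $\rho-(1-\gamma)$. The decision to open one is independent of the coin that has just set the register. The register is therefore non-blank with probability $1-\alpha=(1-\omega)/\gamma$. So (4) can be replaced by
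$$(1-\alpha)\big(\rho-(1-\gamma)\big)\ge\rho\ell X'/H,$$
and the rest of the argument is unchanged. ∎

**Proof of Theorem 6.4.** The transition probabilities of the whole process are affine in $p$. Their pattern of zeros is the same for all $p$ of full support. Hence $x(p)=(x_\pi)_\pi\in\mathbb R^{\Pi\times\mathcal S}$ is a smooth function of such $p$.

Since $\Pi$ is separated, every vector in $[-1,1]^{\Pi\times\mathcal S}$ equals $(g_\pi)_\pi$ for some cost function $g$. Identify $g$ with this vector. Let $\mathbf d_\pi$ have block $\pi$ equal to $d_\pi$ and all other blocks zero. Then $F(p)=\langle g,x(p)\rangle$ and $f(\pi)=\langle g,\mathbf d_\pi\rangle$. The differences $\mathbf d_\pi-\mathbf d_{\pi'}$ span a space $E$ of dimension $n-1$.

Fix $p$ of full support, and let $T_p$ be the image of the derivative of $x$ along the simplex. If $g\perp T_p$, then $p$ is critical for $g$. By exactness all policies are then optimal, so $g\perp E$. Thus $E\subseteq T_p$. Since $\dim T_p\le n-1$, we get $T_p=E$. It follows that $x(p)$ stays in a single translate of $E$.

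To identify this translate, let $p$ tend to a vertex $\pi_0$. By (1) and $\rho\le1$, we have $w_\pi\to0$ for $\pi\ne\pi_0$. Summing (2) over policies gives $\sum_\pi x_\pi=\sum_\pi x_\pi\bar P_\pi$. So every limit point of $x_{\pi_0}$ is a stationary distribution of $\bar P_{\pi_0}$, and $x(p)\to\mathbf d_{\pi_0}$. The translate is therefore $\mathbf d_{\pi_0}+E$.

Consequently $x_\pi=w_\pi d_\pi$ for every $\pi$, and (2) gives $y_\pi=p_\pi r$. Every window contains at least one step, so
$$p_\pi r(s)\le x_\pi(s)=w_\pi d_\pi(s)\le\ell\,p_\pi\rho\,d_\pi(s).$$
Divide by $p_\pi$, minimize over $\pi$ and sum over $s$. This gives $\rho\le\ell\rho\,\omega$. ∎

#### A.2.3 Part 3) Memory

**Proof of Theorem 6.5.** For the upper bound, use the token rule with $b=n$ and $|U|=\lceil12|\mathcal S|/\ell\rceil$. The hypotheses imply $\gamma\ge1/2$, so $e_\pi(s)\ge1/(6|\mathcal S|)$. By (3), $\lambda\ge|U|/(12|\mathcal S|)\ge1/\ell$. There are $\binom{2n}n\le4^n$ ways to allocate at most $n$ tokens among $n$ policies, so $2n|U|$ bits suffice. We now prove the lower bound.

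*Step 1: A random instance.* Name the actions $\pm1,\dots,\pm n/2$. For $a>0$, draw independent uniform signs $\xi_a(s)$, and set $\xi_{-a}=-\xi_a$. Let $q_a(s)$ be proportional to $2+\xi_a(s)$. This instance lies in $\mathcal D$. Let $p$ be uniform.

Given $\xi$, draw the pair $M=(\text{memory},\text{state})$ from its long-run distribution at window openings. Draw an independent uniform action $a$ and run one window. Let $\tau$ be its length and $s_\tau$ its closing state. Then $\mathbb E[\tau\mid\xi]\le\ell$.

By Theorem 6.4, the distribution of $s_\tau$ given $\xi$ is the same for every $a$. Since $\xi_{-a}=-\xi_a$,
$$\mathbb E[\xi_a(s_\tau)]=0. \tag{5}$$

*Step 2: Poisson clocks.* Give each state $s$ an independent Poisson clock of rate $2+\xi_a(s)$. The $t$-th ring names the state reached at step $t$, unless a restart occurs. This reproduces the dynamics.

Let $T=20\ell/|\mathcal S|\le1/8$. Let $D_s$ be the set of ring times of $s$ in $[0,T]$. Let $D$ collect these sets, and let $D_{-s}$ omit the one for $s$. Call $s$ *suspect* if
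$$\Pr(\xi_a(s)=1\mid a,M,D_{-s})<2/5 .$$
Let $\mathcal G$ be the event that the window has no restart, that its last ring occurs by time $T$, and that $s_\tau$ is not suspect. This event, and the value of $s_\tau$ on it, are determined by $a$, $M$, $D$ and coins independent of $\xi$.

The set $D_s$ depends on the other variables only through $\xi_a(s)$. When it is nonempty, its likelihood ratio in favor of $\xi_a(s)=1$ is $3^{|D_s|}e^{-2T}>9/4$. On $\mathcal G$, the posterior odds of $\xi_a(s_\tau)=1$ are therefore at least $\frac23\cdot\frac94=\frac32$. Its posterior mean is at least $1/5$. By (5),
$$0\ge\tfrac15\Pr(\mathcal G)-\Pr(\mathcal G^c),$$
so $\Pr(\mathcal G^c)\ge1/6$.

A restart occurs in the window with probability at most $(1-\gamma)\ell\le1/20$. Given $\xi$ and $a$, the gaps between rings have mean at most $1/|\mathcal S|$ and are independent of which states ring. By Markov's inequality, the last ring comes after time $T$ with probability at most $\ell/(|\mathcal S|T)=1/20$. Hence
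$$\Pr(\text{some suspect state rings by time }T)\ge1/15. \tag{6}$$

*Step 3: Few states are suspect.* Fix $a$, and measure information in nats. Let $I_s=I(\xi_a(s);M,D_{-s})$. By Pinsker's inequality, $s$ is suspect with probability at most $50I_s$. Given $\xi$, $M$ and $D_{-s}$, it rings by time $T$ with probability at most $3T$. So, given $a$, the event in (6) has probability at most $150T\sum_sI_s$.

To bound this sum, realize each clock by thinning a rate-3 clock that is independent of $(\xi,M)$. Let $R$ be the set of states whose rate-3 clock rings by time $T$. For a fixed set $A$ and $s\notin A$, put
$$\iota(s,A)=I\big(\xi_a(s);M\mid\xi_a|_A\big).$$
The variable $D_{-s}$ is a randomized function of $R\setminus\{s\}$ and the signs on that set. Data processing and independence of the signs give $I_s\le\mathbb E\,\iota(s,R\setminus\{s\})$. Independence of the signs also gives $\sum_{s\notin A}\iota(s,A)\le I(\xi_a;M)$ for each $A$.

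The event $s\notin R$ has probability $e^{-3T}\ge1/2$ and is independent of $R\setminus\{s\}$. Therefore
$$\tfrac12\sum_sI_s\le\mathbb E\sum_{s\notin R}\iota(s,R)\le I(\xi_a;M).$$

*Step 4: Conclusion.* The vectors $\xi_a$ with $a>0$ are independent. So $\sum_{a>0}I(\xi_a;M)$ is at most the entropy of $M$, which is at most $m+\log_2|\mathcal S|$. Averaging over $a$ and using (6),
$$\frac1{15}\le300\,T\cdot\frac2n\big(m+\log_2|\mathcal S|\big)=\frac{12000\,\ell}{n|\mathcal S|}\big(m+\log_2|\mathcal S|\big).$$
This proves the lower bound with $c=1/180000$. ∎

### A.3 Intermediate Lemmas

**Lemma A.1 (Kac's formula; see [11, 14]).** Consider a finite Markov chain $(u_t)$ with one closed class and stationary distribution $e$. Let $e(A)>0$, and let $\tau$ be the first time $t\ge1$ with $u_t\in A$. For every $u'\in A$ and every function $\phi$,
$$\sum_{u\in A}e(u)\Pr\nolimits_u(u_\tau=u')=e(u'),\qquad\sum_{u\in A}e(u)\,\mathbb E_u\Big[\sum_{t<\tau}\phi(u_t)\Big]=\sum_ue(u)\phi(u).$$

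**Lemma A.2.** In the running example, $H$ is a span bound.

*Proof.* Under one-step resampling, the actions do not depend on the state. Run the MDP from two different states with the same actions and the same coins. The registers agree from time $1$ on.

For $t\ge1$, step $t$ can be faulty in exactly one copy only if this was true of step $t-1$ and the damage coin came up. So it happens at step $t$ with probability at most $\beta^t$. In all other cases the two costs agree. The two values therefore differ by at most $2\sum_t(\gamma\beta)^t=2H$. ∎

**Lemma A.3.** The oracle rule satisfies $x_\pi=p_\pi d_\pi$ and $\rho=\omega$.

*Proof.* The pair (policy, label) is a Markov chain that regenerates at restarts, so its stationary distribution is unique. We check that this distribution is $p_\pi e_\pi(u)$.

A step of $K_\pi$ preserves it. At label $u$, the rule then removes mass $p_\pi\min_{\pi'}e_{\pi'}(u)$ from each $\pi$ and redistributes the total according to $p$. This restores the same masses.

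Hence $x_\pi=p_\pi\big(e_\pi+(1-\gamma)\mu\big)=p_\pi d_\pi$. The total mass resampled per step is $\sum_u\min_\pi e_\pi(u)=\omega$. ∎
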